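# Restricted Conditioning of Sparse Relaxed Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdetermined regression problems arise throughout imaging, signal processing and model discovery. Sparse relaxed regularized regression (SR3) replaces their measurement matrix $A$ by a relaxed operator $F_\kappa$, whose singular values are known exactly. Those singular values do not determine how $F_\kappa$ acts on sparse vectors. We bound this action from both sides, uniformly over an arbitrary cone, when $A$ is Gaussian with arbitrary mean, row covariance and column covariance. The bounds have explicit constants, allow any regularization map and relaxation parameter, and reduce to the known identity when $A$ is deterministic. They show that SR3 turns an incoherent low-rank mean of any size plus Gaussian noise into a near-isometry on sparse vectors, and that hard thresholding then converges linearly. They also give a conditioning gain for one-dimensional total variation with separated jumps.

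## I. Introduction

Conditioning governs both the speed and the stability of regression. The SR3 method of Zheng, Askham, Brunton, Kutz and Aravkin [1] improves it by solving

$$\min_{x,w}\ \tfrac12\|Ax-b\|^2+\lambda R(w)+\tfrac\kappa2\|Cx-w\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times d}$, $C\in\mathbb R^{n\times d}$ and $\kappa>0$. Eliminating $x$ leaves $\frac12\|F_\kappa w-g_\kappa\|^2+\lambda R(w)$. The main theorem of [1] states that

$$F_\kappa^\top F_\kappa=\kappa I-\kappa^2CH_\kappa^{-1}C^\top,\qquad H_\kappa=A^\top A+\kappa C^\top C, \tag{2}$$

and that, for $C=I$,

$$\operatorname{cond}(F_\kappa)=\operatorname{cond}(A)\sqrt{\frac{\kappa+\sigma_{\min}(A)^2}{\kappa+\sigma_{\max}(A)^2}}. \tag{3}$$

Luiken and van Leeuwen [2] later found the full singular value decomposition of $F_\kappa$ for general $C$. When $m<d$, however, $F_\kappa$ has a kernel. Recovery then depends on singular values *restricted* to sparse vectors [3], and the spectrum does not determine these.

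Two lines of work bear on this question. For $C=I$ and $R=\|\cdot\|_1$, problem (1) is the Lava estimator [5], and its limit as $\kappa\to0$ is the Puffer transform [6]. Lower restricted eigenvalue bounds for such spectral transforms are known up to constant factors [7], [8], [9]. They do not give a restricted isometry.

In random matrix theory, Hachem, Loubaton and Najim [10] found deterministic equivalents for noncentered Gram matrices. The bounds of [11] for bilinear forms, and the recent local laws of [12], concern fixed test vectors and have additive error. Those of [11] also require proportional dimensions and bounded norms. Cheng and Montanari [13] obtain multiplicative error for centered rows and a fixed signal. For SR3 we need multiplicative error, since $\|F_\kappa w\|^2/\kappa$ can be of order $m/d$ for a unit vector. We also need uniformity over exponentially many supports, and we must allow a very large mean.

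**Contributions.** Theorem 1 extends (2) to a two-sided bound on any cone, for

$$A=B+\Omega^{1/2}G\,\Sigma^{1/2}. \tag{4}$$

Here $G$ has independent standard normal entries, while $B$, $\Omega\succeq0$ and $\Sigma\succeq0$ are arbitrary. Theorem 2 then replaces (3) by a formula for the restricted condition number, accurate to a factor $1\pm\varepsilon$. Section III applies these results to coherent compressed sensing and total variation (TV), two settings tested numerically in [1].

The proof uses Gordon's comparison inequality [4] in both directions, through the duality argument of Stojnic and of Thrampoulidis, Oymak and Hassibi [14]. Hu, Song and Wu [15, Proposition 10] combine Gordon's inequality with a completed square and a trace condition to bound $\mathbb E\,\sigma_{\min}(B+G)$. Their calculation is the closest precedent for our Lemma 3.

## II. SR3 Method on a Cone

As in [1], we assume that $H_\kappa$ is invertible (almost surely, when $A$ is random). Then

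$$\|F_\kappa w\|^2=\min_x\ \|Ax\|^2+\kappa\|Cx-w\|^2. \tag{5}$$

For a cone $\mathcal K\subset\mathbb R^n$, let $\operatorname{cond}_{\mathcal K}(M)$ be the ratio of the supremum to the infimum of $\|Mw\|$ over unit vectors in $\mathcal K$. We write $\operatorname{cond}_s$ for the cone of $s$-sparse vectors, and $\|x\|_M^2=x^\top Mx$.

### A. SR3 and Restricted Singular Values

We first record what singular values alone can give.

**Proposition 1.** *Let $C=I$. Suppose $\mathcal K$ lies in an invariant subspace of $A^\top A$ with eigenvalues in $[\rho_-,\rho_+]\subset[0,\infty)$, and $0<a_-\le\|Aw\|^2\le a_+$ for unit $w\in\mathcal K$. Then*

$$\operatorname{cond}_{\mathcal K}(F_\kappa)^2\le\frac{a_+(\kappa+\rho_-)(\kappa+\rho_+)}{(\kappa+a_+)(\kappa a_-+\rho_-\rho_+)}.$$

For $A$ of full rank and $\mathcal K$ its row space, the right side is the square of (3). On other cones relaxation can hurt. If $A$ has the two rows $(1,0,\dots,0)$ and $(0,1,\dots,1)$, then $\operatorname{cond}_1(A)=1$, while $\operatorname{cond}_1(F_\kappa)^2=(\kappa+d-1)/(\kappa+1)$. This attains the bound, even though (3) tends to $1$ as $\kappa\to0$. A useful theorem must therefore describe the whole quadratic form (5).

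Let $A$ follow (4). For real $\alpha,\beta$, put

$$P=\kappa C^\top C+\alpha\Sigma,\qquad N=I+\beta\Omega.$$

Call $(\alpha,\beta)$ *admissible* if $P\succeq0$, $N\succ0$ and $P+B^\top N^{-1}B\succ0$. Define

$$\begin{gathered}T=(P+B^\top N^{-1}B)^{-1},\qquad \tilde T=N^{-1}-N^{-1}BTB^\top N^{-1},\\ S=\Sigma^{1/2}T\Sigma^{1/2},\qquad \tilde S=\Omega^{1/2}\tilde T\Omega^{1/2},\qquad J=\Sigma^{1/2}TB^\top N^{-1}\Omega^{1/2}.\end{gathered}\tag{6}$$

The deterministic counterpart of (2) is $Q_{\alpha,\beta}=\kappa I-\kappa^2CTC^\top$. Equivalently,

$$w^\top Q_{\alpha,\beta}w=\min_x\ \|Bx\|_{N^{-1}}^2+\alpha\|x\|_\Sigma^2+\kappa\|Cx-w\|^2. \tag{7}$$

**Definition 1.** Let $(\alpha,\beta)$ be admissible, and let $p,q>0$ satisfy $P\succeq p\Sigma$ and $N\succeq q\Omega$. The pair is

- a *lower pair* with margin $\sqrt{pq}$ if $\alpha\le\operatorname{tr}\tilde S-p$ and $\beta\ge\operatorname{tr}S+q$;
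- an *upper pair* with margin $\sqrt{pq}$ if $\alpha\ge\operatorname{tr}\tilde S+p$ and $\beta\le\operatorname{tr}S-q$.

The Gaussian width of a set $V$ is $\omega(V)=\mathbb E\sup_{v\in V\setminus\{0\}}|g^\top v|/\|v\|$, where $g$ is standard normal and an empty supremum is $0$. Let $\omega_*(\mathcal K)$ be the supremum of $\omega(M\mathcal K)$ over all matrices $M$. Throughout, $t>0$.

**Theorem 1.** *Let $(\alpha,\beta)$ be a lower or upper pair with margin $\Delta\ge4\omega+22+t$, where*

$$\omega=\max\big\{\omega(\Sigma^{1/2}TC^\top\mathcal K),\ \omega(\Omega^{1/2}N^{-1}BTC^\top\mathcal K)\big\}\le\omega_*(\mathcal K).$$

*With probability at least $1-e^{-t^2/2}$, every $w\in\mathcal K$ satisfies*

$$\begin{aligned}\|F_\kappa w\|^2&\ge w^\top Q_{\alpha,\beta}w&&\text{for a lower pair},\\ \|F_\kappa w\|^2&\le w^\top Q_{\alpha,\beta}w&&\text{for an upper pair}.\end{aligned}$$

If $\Sigma=\Omega=0$, then $(-\Delta,\Delta)$ and $(\Delta,-\Delta)$ are lower and upper pairs for every $\Delta>0$, and the theorem reduces to (2).

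For any cone of $s$-sparse vectors, the margin

$$\Delta_s=4\sqrt s+4\sqrt{2s\log(en/s)}+22+t \tag{8}$$

suffices (see the Appendix). For centered independent rows, the pairs come from one scalar equation.

**Corollary 1.** *Let $B=0$, $\Omega=I$ and $\Sigma+C^\top C\succ0$, and write $Q_\alpha=Q_{\alpha,0}$. The function*

$$f(\alpha)=\alpha+\alpha\operatorname{tr}\big[\Sigma(\alpha\Sigma+\kappa C^\top C)^{-1}\big]$$

*increases from $\dim\ker C$ to $\infty$ on $(0,\infty)$. Suppose $4\omega_*(\mathcal K)+22+t\le\Delta\le\sqrt m/2$, and let $\alpha_\pm>0$ solve $f(\alpha_\pm)=(\sqrt m\pm\Delta)^2$. With probability at least $1-2e^{-t^2/2}$,*

$$w^\top Q_{\alpha_-}w\le\|F_\kappa w\|^2\le w^\top Q_{\alpha_+}w\qquad\text{for all }w\in\mathcal K.$$

*Proof.* The claim about $f$ follows by diagonalizing $\Sigma$ and $C^\top C$ simultaneously by congruence. Put $\delta=\Delta/\sqrt m$, $c=1\pm\delta$, $\alpha=\alpha_\pm$ and $1+\beta=cm/\alpha$. Then $\operatorname{tr}\tilde S=\alpha/c$ and $1+\operatorname{tr}S=c^2m/\alpha$. Hence

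$$\alpha-\operatorname{tr}\tilde S=\pm p,\qquad \operatorname{tr}S-\beta=\pm q,\qquad p=\alpha\delta/c,\quad q=c\delta m/\alpha.$$

We have $pq=\Delta^2$, and $\delta\le1/2$ gives $p\le\alpha$ and $q\le1+\beta$. So the two signs give an upper and a lower pair. Since $B=0$, the matrix $Q_{\alpha,\beta}$ does not depend on $\beta$. ∎

For $C=I$ and $\Sigma\succ0$, set $\mu_\pm=\kappa/\alpha_\pm$. Then $Q_{\alpha_\pm}=\kappa\Sigma(\Sigma+\mu_\pm I)^{-1}$, so

$$\operatorname{cond}_{\mathcal K}(F_\kappa)\le\operatorname{cond}(\Sigma^{1/2})\sqrt{\frac{\mu_-+\sigma_{\min}(\Sigma)}{\mu_++\sigma_{\max}(\Sigma)}}.$$

This has the form of (3), but holds on sparse vectors even when $m\ll d$.

In the general model, lower and upper pairs lie near a solution of

$$\alpha=\operatorname{tr}\tilde S,\qquad\beta=\operatorname{tr}S. \tag{9}$$

For $C=I$ these are, after rescaling, the canonical equations of [10], [11].

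**Theorem 2.** *Let $\Omega\ne0$, and let $(\alpha_*,\beta_*)$ be an admissible solution of (9) with $\alpha_*>0$. One exists whenever $C$ has full column rank. Evaluate (6) at this solution, and set*

$$Q_*=Q_{\alpha_*,\beta_*},\qquad m_*=\alpha_*(\beta_*+\|\Omega\|^{-1}),\qquad D=(1-\|J\|_F^2)^2-\|S\|_F^2\|\tilde S\|_F^2.$$

*Then $0<D\le1$. Suppose $\Delta\ge4\omega_*(\mathcal K)+22+t$ and $4\Delta/(D\sqrt{m_*})\le\varepsilon\le D/4$. With probability at least $1-2e^{-t^2/2}$,*

$$(1-\varepsilon)\,w^\top Q_*w\le\|F_\kappa w\|^2\le(1-\varepsilon)^{-1}w^\top Q_*w\qquad\text{for all }w\in\mathcal K. \tag{10}$$

*On this event, $\operatorname{cond}_{\mathcal K}(F_\kappa)$ lies between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$ times $\operatorname{cond}_{\mathcal K}(Q_*^{1/2})$.*

The number $m_*$ is an effective number of measurements, equal to $m$ when $B=0$ and $\Omega=I$. The number $D$ measures the stability of (9). For $C=I$ it also appears in the variance formula of [16].

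### B. Algorithms for the SR3 Problem

Let $R$ be the indicator of the $s$-sparse vectors, and let $\mathcal H_s$ keep $s$ entries of largest magnitude. The prox-gradient iteration is

$$w^{k+1}=\mathcal H_s\big(w^k-\eta F_\kappa^\top(F_\kappa w^k-g_\kappa)\big),\qquad w^0=0. \tag{11}$$

We take $\eta=n/\|F_\kappa\|_F^2$, which is computable from the data and is at least the largest step $1/\kappa$ in [1, Algorithm 1]. The next statement is the hard thresholding analysis of Blumensath and Davies [17], applied to $F_\kappa$.

**Proposition 2.** *Let $C=I$ and $\operatorname{cond}_{3s}(F_\kappa)^2\le5/4$. If $b=Ax^\star+e$ with $x^\star$ $s$-sparse, then*

$$\|w^k-x^\star\|\le2^{-k}\|x^\star\|+2\sqrt{5\eta}\,\|e\|.$$

### C. Optimality of the Bounds

The margin has the right order. With $C=\Sigma=I$ and $\kappa\to\infty$, Corollary 1 places $\|Gw\|/\|w\|$ between $\sqrt m-\Delta$ and $\sqrt m+\Delta$. On a subspace of dimension $s$ proportional to $m$, the extreme values are asymptotically $\sqrt m\pm\sqrt s$ [18], while $\omega_*\le\sqrt s$.

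A stability condition is also needed if a single matrix $Q_*$ is to serve on both sides. Take $d=m+1$, $C=I$, $B=0$, $\Omega=I$ and $\Sigma=\operatorname{Diag}(c,\dots,c,1,1)$. As $\kappa\to0$, $F_\kappa^\top F_\kappa/\kappa$ tends to the projector onto $(\ker A)^\perp$. As $c\to\infty$, $\ker A$ tends to a uniformly random line in the last two coordinates. Thus $\|F_\kappa e_d\|^2/\kappa$ tends to $\sin^2\vartheta$ for a uniform angle $\vartheta$, however large $m$ is. Corollary 1 still applies to this example.

## III. Results

### A. SR3 for Coherent Compressed Sensing

**Problem setup.** Let $A=B+G$, $C=I$ and $m\le d/3$. The mean $B$ is arbitrary. By conditioning, it may be any random matrix independent of $G$, as in a latent factor model.

**Parameter selection.** We allow any $\kappa>0$, and take $\kappa=d$ for the recovery bound.

**Results.** In this model $D\ge1/4$ for every $B$ and $\kappa$, which gives the following.

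**Corollary 2.** *There are $\mu\in[\kappa+d-m,\ \kappa+d]$ and $\theta=\mu+m_*$ such that*

$$Q_*=\frac\kappa\theta(m_*I+\mu\Pi),\qquad \Pi=B^\top B(B^\top B+\theta I)^{-1},\qquad m_*=m-\operatorname{tr}\Pi.$$

*If $0<\varepsilon\le1/16$ and $m_*\ge(16\Delta_s/\varepsilon)^2$, then (10) holds for all $s$-sparse $w$ with probability at least $1-2e^{-t^2/2}$.*

*Suppose also that $B$ has rank $r<m$, and that the projector onto its row space has diagonal entries at most $\chi r/d$. On the same event,*

$$\operatorname{cond}_s(F_\kappa)^2\le\frac1{(1-\varepsilon)^2}\left[1+\Big(1+\frac\kappa d\Big)\frac{\chi sr}{m-r}\right]. \tag{12}$$

*Finally, let $\kappa=d$, $3s\le d$ and $m-r\ge\max\{(320\Delta_{3s})^2,\ 48\chi sr\}$. With probability at least $1-2e^{-t^2/2}$, for all $s$-sparse $x^\star$ and all $e$, iteration (11) with $b=Ax^\star+e$ satisfies*

$$\|w^k-x^\star\|\le2^{-k}\|x^\star\|+8\|e\|/\sqrt{m-r}. \tag{13}$$

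Neither (12) nor (13) depends on $\|B\|$. By comparison, for nonconvex $R$, [1, Theorem 3] gives a sublinear rate to stationarity.

Consider $B=c\mathbf 1\mathbf 1^\top$ with $c>0$, for which $r=\chi=1$. The value $c=\sqrt3$ matches, up to scale, the mean and variance of the uniform sensing matrices in [1]. For $s\ge2$, test $A$ on $e_1-e_2$ and on a vector with $s$ equal nonzero entries. With probability at least $1-2e^{-t^2/2}$, this gives

$$\operatorname{cond}_s(A)\ge\frac{c\sqrt{sm}-t}{\sqrt m+t}.$$

Thus, for $\kappa\le d$, relaxation reduces the restricted condition number from order at least $c\sqrt s$ to $1+O(\varepsilon)$, using order $\varepsilon^{-2}s\log(ed/s)$ measurements.

The term $sr/(m-r)$ in (12) cannot be removed. Let the nonzero rows of $B$ be $c$ times the indicators of $r$ disjoint blocks of size $d/r$, so that $\chi=1$, and let $2\le s\le d/r$. As $c\to\infty$, the extreme values of $w^\top\Pi w$ on $s$-sparse unit vectors tend to $0$ and $sr/d$. Since $\mu\ge\frac23(\kappa+d)$, the second term in the bracket is attained up to a factor $2/3$.

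### B. SR3 for Total Variation Regularization

**Problem setup.** Let $A=G$ with $m\le d$, and let $C$ be the periodic first difference on $\mathbb R^d$. Let $\mathcal K$ consist of the $s$-sparse vectors whose nonzero entries are at cyclic distance at least $\ell$, where $1\le\ell\le d$. Separation of jumps is also the hypothesis used by Genzel, März and Seidel [19] for convex TV recovery.

**Parameter selection.** We allow any $\kappa\le d^2/(8m)$.

**Results.** The matrices $Q_{\alpha_\pm}$ decay exponentially away from the diagonal, on a length scale at most $d/m$. Distant jumps therefore decouple.

**Corollary 3.** *Suppose $\Delta_s\le\sqrt m/10$ and $\rho:=e^{-\ell m/d}<1/3$. With probability at least $1-2e^{-t^2/2}$,*

$$\operatorname{cond}_{\mathcal K}(F_\kappa)^2\le\frac{(\sqrt m+\Delta_s)^2}{(\sqrt m-\Delta_s)^2-1}\cdot\frac{1+\rho}{1-3\rho}.$$

When $\ell$ is of order $d/s$, order $\varepsilon^{-2}s\log(ed/s)$ measurements make this $1+\varepsilon$.

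The gain comes from relaxation. For $w=e_1-e_{1+l}$ and $\kappa\to\infty$, (5) tends to $\min_{Cx=w}\|Gx\|^2$. This is $l(1-l/d)$ times a chi-squared variable with $m-1$ degrees of freedom. For $s\ge2$ and $\ell\le d/2$, compare $l=\ell$ with $l=\lfloor d/2\rfloor$. With high probability, the limiting restricted condition number is at least of order $\sqrt{d/\ell}$.

## IV. Discussion and Outlook

On a cone of small width, the SR3 operator of a Gaussian matrix behaves like the SR3 operator of a deterministic matrix with Gram matrix $B^\top(I+\beta\Omega)^{-1}B+\alpha\Sigma$. Its restricted conditioning can therefore be computed from two scalars, with a relative error that does not involve the size of the mean directly.

The results have three limits. The random part of $A$ must be Gaussian, so Corollary 2 treats a Gaussian counterpart of the uniform experiment in [1]. Each probability bound is for a fixed $\kappa$. The constants are not optimized and are too large to certify problems of the size simulated in [1]. Extending Theorem 1 to independent sub-Gaussian entries is a natural next step.

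## Appendix

We collect the Gaussian tools first and then give the proofs.

## Mathematical Preliminaries

### Concentration and comparison

Below, $G$, $g\in\mathbb R^d$, $h\in\mathbb R^m$ and $\gamma\in\mathbb R$ are independent and standard normal. We use three classical facts.

**(F1)** [20] If $\varphi$ is an $L$-Lipschitz function of a standard normal vector, then $\varphi-\mathbb E\varphi$ is sub-Gaussian with variance factor $L^2$. In particular, each tail at distance $y$ has probability at most $e^{-y^2/(2L^2)}$.

**(F2)** (Sudakov–Fernique [20].) If $\|M\|\le1$, then $\mathbb E\sup_{v\in V\setminus\{0\}}|v^\top Mg|/\|v\|\le\omega(V)$.

**(F3)** (Gordon [4]; see also [14].) For finite families $X_i\in\mathbb R^d$, $U_j\in\mathbb R^m$ and $c_{ij}\in\mathbb R$,

$$\begin{aligned}&\mathbb P\Big(\inf_i\sup_j\big[U_j^\top GX_i+\gamma\|X_i\|\|U_j\|+c_{ij}\big]\ge0\Big)\\&\qquad\ge\mathbb P\Big(\inf_i\sup_j\big[\|U_j\|g^\top X_i+\|X_i\|h^\top U_j+c_{ij}\big]\ge0\Big).\end{aligned}$$

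Fact (F3) extends to countable families. Apply it to finite subfamilies with $c_{ij}+\delta$, exhaust the indices $j$, then the indices $i$, and let $\delta\downarrow0$. Each step is a monotone limit of events.

A linear image of the $s$-sparse cone lies in $\binom ns$ subspaces of dimension at most $s$. The norm of the projection of a standard normal vector onto each is 1-Lipschitz, with mean at most $\sqrt s$. By (F1), the expected maximum is at most $\sqrt s+\sqrt{2\log\binom ns}$. This justifies (8).

### Quadratic forms

The first lemma is the standard fourth moment method.

**Lemma 1.** *For symmetric $M$, each of the events $g^\top Mg\ge\operatorname{tr}M$ and $g^\top Mg\le\operatorname{tr}M$ has probability at least $1/60$.*

*Proof.* Assume $M\ne0$. Let $Y=g^\top Mg-\operatorname{tr}M$ and $v=\mathbb EY^2=2\operatorname{tr}M^2$. Then $\mathbb EY^4=3v^2+48\operatorname{tr}M^4\le15v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/15}$. Since $\mathbb EY=0$, we also have $\frac12\mathbb E|Y|=\mathbb EY_\pm\le\sqrt{v\,\mathbb P(\pm Y>0)}$. ∎

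In the next two lemmas, $P$ and $N$ are any symmetric matrices with

$$P\succeq p\Sigma,\qquad N\succeq q\Omega,\qquad N\succ0,\qquad P+B^\top N^{-1}B\succ0, \tag{14}$$

where $p,q>0$. We keep the definitions (6). With $W=\operatorname{Diag}(\Sigma^{1/2},\Omega^{1/2})$, block inversion gives

$$\mathcal M:=\begin{bmatrix}P&B^\top\\B&-N\end{bmatrix},\qquad \mathcal R:=W\mathcal M^{-1}W=\begin{bmatrix}S&J\\J^\top&-\tilde S\end{bmatrix}. \tag{15}$$

**Lemma 2.** *Let $\mathcal D=\operatorname{Diag}(\sqrt p\,I,\sqrt q\,I)$. Then*

$$S\succeq pS^2+qJJ^\top,\qquad \tilde S\succeq q\tilde S^2+pJ^\top J,\qquad\|\mathcal D\mathcal R\mathcal D\|\le1.$$

*In particular, $pS$, $q\tilde S$ and $2\sqrt{pq}\,J$ have norm at most $1$.*

*Proof.* Given $(y,z)$, let $(x,u)=\mathcal M^{-1}W(y,z)$ and $(X,U)=W(x,u)=\mathcal R(y,z)$. Multiply the two block equations by $x^\top$ and $u^\top$ and subtract:

$$p\|X\|^2+q\|U\|^2\le x^\top Px+u^\top Nu=X^\top y-U^\top z.$$

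Taking $z=0$ or $y=0$ gives the first two claims. Cauchy–Schwarz gives $\|\mathcal D(X,U)\|\le\|\mathcal D^{-1}(y,z)\|$, which is the third. Finally, $S\succeq pS^2$, $\tilde S\succeq q\tilde S^2$, and $qJJ^\top\preceq S-pS^2\preceq I/(4p)$. ∎

## Theoretical Results

### Gaussian perturbation of a saddle point

**Lemma 3.** *Assume (14), $\alpha\le\operatorname{tr}\tilde S-p$ and $\beta\ge\operatorname{tr}S+q$. Let $(x_i,x_i^\circ,u_i^\circ)$ be a countable family in $\mathbb R^d\times\mathbb R^d\times\mathbb R^m$, such that $\{\Sigma^{1/2}x_i^\circ\}$ and $\{\Omega^{1/2}u_i^\circ\}$ have width at most $\omega$. With $\xi=x_i-x_i^\circ$ and $v=u-u_i^\circ$, define*

$$\Lambda_i(u)=\xi^\top P\xi+2v^\top B\xi-v^\top Nv-\alpha\|x_i\|_\Sigma^2+\beta\|u\|_\Omega^2.$$

*If $\Delta:=\sqrt{pq}\ge4\omega+22+t$, then with probability at least $1-e^{-t^2/2}$,*

$$\sup_u\big[\Lambda_i(u)+2u^\top\Omega^{1/2}G\Sigma^{1/2}x_i\big]\ge0\qquad\text{for all }i.$$

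*Proof.* We prove a stronger inequality with a small constant probability. Concentration then converts the surplus into high probability.

*Step 1: an event of constant probability.* Consider the conditions

$$g^\top Sg\le\operatorname{tr}S,\qquad h^\top\tilde Sh\ge\operatorname{tr}\tilde S,\qquad g^\top Jh\le0. \tag{16}$$

By Lemma 1, independence and the symmetry $h\mapsto-h$, they hold together with probability at least $1/7200$.

Put $\bar\omega=\omega+5$. Let $\hat X$ and $\hat U$ range over the normalizations of the nonzero vectors $\Sigma^{1/2}x_i^\circ$ and $\Omega^{1/2}u_i^\circ$. Consider the six uniform bounds

$$\begin{aligned}&|\hat X^\top g|\le\bar\omega,&&|\hat X^\top Sg|\le\bar\omega/p,&&|\hat X^\top Jh|\le\bar\omega/(2\Delta),\\&|\hat U^\top h|\le\bar\omega,&&|\hat U^\top\tilde Sh|\le\bar\omega/q,&&|\hat U^\top J^\top g|\le\bar\omega/(2\Delta).\end{aligned}\tag{17}$$

By Lemma 2, (F1) and (F2), each fails with probability at most $e^{-25/2}$. So (16) and (17) hold together with probability at least $1/7200-6e^{-25/2}>10^{-4}$.

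*Step 2: the auxiliary problem.* Work on this event. Fix $i$ and drop it from the notation. Set

$$a=\|x\|_\Sigma,\qquad u=u^\circ+N^{-1}(B\xi+a\Omega^{1/2}h),\qquad c=\|u\|_\Omega,$$

$$\zeta=\xi+T\big(c\Sigma^{1/2}g+aB^\top N^{-1}\Omega^{1/2}h\big),\qquad X^\circ=\Sigma^{1/2}x^\circ,\qquad U^\circ=\Omega^{1/2}u^\circ.$$

Let $\Psi=\Lambda(u)+2c\,g^\top\Sigma^{1/2}x+2a\,h^\top\Omega^{1/2}u$. Substituting $u$ and completing the square in $\xi$ gives the identity

$$\begin{aligned}\Psi={}&\zeta^\top T^{-1}\zeta+a^2(h^\top\tilde Sh-\alpha)+c^2(\beta-g^\top Sg)\\&-2ac\,g^\top Jh+2c\,g^\top X^\circ+2a\,h^\top U^\circ.\end{aligned}$$

Put $y_1=\|\zeta\|_\Sigma$ and $y_2=\|N^{-1}B\zeta\|_\Omega$. By (14),

$$\zeta^\top T^{-1}\zeta=\|\zeta\|_P^2+\|N^{-1}B\zeta\|_N^2\ge py_1^2+qy_2^2.$$

Together with (16) and (17), this yields

$$\Psi\ge py_1^2+qy_2^2+pa^2+qc^2-2\bar\omega c\|X^\circ\|-2\bar\omega a\|U^\circ\|. \tag{18}$$

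The definitions of $u$ and $\zeta$ also give

$$X^\circ=\Sigma^{1/2}(x-\zeta)+cSg+aJh,\qquad U^\circ=\Omega^{1/2}(u-N^{-1}B\zeta)-a\tilde Sh+cJ^\top g.$$

Take inner products with $\hat X$ and $\hat U$, and use (17):

$$\|X^\circ\|\le a+y_1+\frac{\bar\omega c}p+\frac{\bar\omega a}{2\Delta},\qquad\|U^\circ\|\le c+y_2+\frac{\bar\omega a}q+\frac{\bar\omega c}{2\Delta}.$$

These bounds are trivial when the left sides vanish. Insert them in (18), and use $py_1^2-2\bar\omega cy_1\ge-\bar\omega^2c^2/p$ and $qy_2^2-2\bar\omega ay_2\ge-\bar\omega^2a^2/q$. The result is

$$\Psi\ge\Big(1-\frac{3\bar\omega^2}{\Delta^2}\Big)(pa^2+qc^2)-\Big(4\bar\omega+\frac{2\bar\omega^2}\Delta\Big)ac.$$

Since $\Delta\ge4\bar\omega$ and $pa^2+qc^2\ge2\Delta ac$,

$$\Psi\ge2ac\Big(\Delta-2\bar\omega-\frac{4\bar\omega^2}\Delta\Big)\ge2ac\,z_0,\qquad z_0:=\Delta-3\bar\omega. \tag{19}$$

*Step 3: amplification.* Let $Z(G)$ be the supremum of all $z\in\mathbb R$ such that

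$$\sup_u\big[\Lambda_i(u)+2u^\top\Omega^{1/2}G\Sigma^{1/2}x_i-2z\|x_i\|_\Sigma\|u\|_\Omega\big]\ge0\qquad\text{for all }i.$$

This condition is monotone in $z$, so $Z(G)>0$ implies the conclusion of the lemma. By continuity, $u$ may be restricted to a countable dense set. Then (F3) and (19) give

$$\mathbb P\big(Z(G)+\gamma\ge z_0\big)>10^{-4}. \tag{20}$$

From the definition, $Z(G')\ge Z(G)-\|G-G'\|_F$ for all $G,G'$. Hence $Z\equiv-\infty$, or $Z\equiv+\infty$, or $Z$ is finite and 1-Lipschitz. The first case contradicts (20), and the second proves the lemma.

In the third case, $Z(G)+\gamma$ is $\sqrt2$-Lipschitz. By (F1) and (20),

$$\mathbb EZ\ge z_0-2\sqrt{\log10^4}>\Delta-3\omega-22\ge t.$$

A second use of (F1) gives $\mathbb P(Z\le0)\le e^{-t^2/2}$. ∎

### Restricted spectral properties of $F_\kappa$

**1) Proof of Proposition 1.** By (2), $F_\kappa^\top F_\kappa=\varphi(A^\top A)$, where $\varphi(z)=\kappa z/(\kappa+z)$ is increasing and concave. For unit $w\in\mathcal K$, Jensen's inequality gives $\|F_\kappa w\|^2\le\varphi(a_+)$. On $[\rho_-,\rho_+]$ the function lies above its chord:

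$$\varphi(z)\ge\frac{\kappa(\kappa z+\rho_-\rho_+)}{(\kappa+\rho_-)(\kappa+\rho_+)}.$$

So $\|F_\kappa w\|^2$ is at least the right side at $z=a_-$. Divide the two bounds. ∎

**2) Proof of Theorem 1.** Write $Q=Q_{\alpha,\beta}$ and

$$\mathcal L(w,x,u)=\kappa\|Cx-w\|^2+2u^\top Ax-\|u\|^2.$$

By (5), $\|F_\kappa w\|^2=\min_x\max_u\mathcal L$. The deterministic quadratic

$$\kappa\|Cx-w\|^2+\alpha\|x\|_\Sigma^2+2u^\top Bx-u^\top Nu$$

is stationary at $x_w=\kappa TC^\top w$, $u_w=N^{-1}Bx_w$, with value $w^\top Qw$. Expanding around this point, with $\xi=x-x_w$ and $v=u-u_w$, gives

$$\begin{aligned}\mathcal L-w^\top Qw={}&\xi^\top P\xi+2v^\top B\xi-v^\top Nv\\&-\alpha\|x\|_\Sigma^2+\beta\|u\|_\Omega^2+2u^\top\Omega^{1/2}G\Sigma^{1/2}x.\end{aligned}\tag{21}$$

*Lower pair.* Choose a countable dense family $(w_i,x_i)$ in $\mathcal K\times\mathbb R^d$. Apply Lemma 3 with $x_i^\circ=x_{w_i}$ and $u_i^\circ=u_{w_i}$. With the stated probability,

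$$\|Ax_i\|^2+\kappa\|Cx_i-w_i\|^2=\sup_u\mathcal L(w_i,x_i,u)\ge w_i^\top Qw_i\qquad\text{for all }i.$$

Extend to $\mathcal K\times\mathbb R^d$ by continuity, and minimize over $x$.

*Upper pair.* For $\delta>0$, let $\mathcal L_\delta=\mathcal L+\delta\|x-x_w\|^2$. Then $w^\top Qw-\mathcal L_\delta$ has the form of the right side of (21), with $x$ and $u$ exchanged and

$$(P,N,B,\Sigma,\Omega,\alpha,\beta,G)\ \longmapsto\ (N,\ P+\delta I,\ -B^\top,\ \Omega,\ \Sigma,\ \beta,\ \alpha,\ -G^\top).$$

Up to a permutation of blocks, the new matrix $\mathcal M$ in (15) is the negative of the old one with $P$ replaced by $P+\delta I$. So the new $(S,\tilde S)$ tends to the old $(\tilde S,S)$ as $\delta\downarrow0$.

Fix $\tau\in(0,1)$ with $t':=t-(1-\tau)\Delta>0$. For small $\delta$, Lemma 3 applies to the exchanged data, with $(p,q,t)$ replaced by $(\tau q,\tau p,t')$. Use a countable dense family $(w_i,u_i)$ in $\mathcal K\times\mathbb R^m$. With probability at least $1-e^{-t'^2/2}$,

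$$\min_x\mathcal L_\delta(w,x,u)\le w^\top Qw$$

on this family. Since $\mathcal L_\delta$ is a quadratic form that is strongly convex in $x$, the left side is continuous in $(w,u)$. The inequality therefore holds on all of $\mathcal K\times\mathbb R^m$.

The function $\mathcal L_\delta$ is also strongly concave in $u$, so it has a saddle point. Hence

$$\|F_\kappa w\|^2\le\min_x\max_u\mathcal L_\delta=\max_u\min_x\mathcal L_\delta\le w^\top Qw.$$

The outer inequality involves neither $\delta$ nor $\tau$. Let $\tau\uparrow1$. ∎

**3) Proof of Theorem 2.** *Existence.* Let $C$ have full column rank and $\alpha,\beta\ge0$. Then $0\prec T\preceq(\kappa C^\top C)^{-1}$ and $0\prec\tilde T=(N+BP^{-1}B^\top)^{-1}\preceq I$. Thus $(\alpha,\beta)\mapsto(\operatorname{tr}\tilde S,\operatorname{tr}S)$ maps $[0,\operatorname{tr}\Omega]\times[0,\operatorname{tr}\Sigma(\kappa C^\top C)^{-1}]$ continuously into itself. Brouwer's theorem gives a solution, and $\alpha_*>0$ because $\Omega\ne0$.

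*Positivity of $D$.* Put $\bar\beta=\beta_*+\|\Omega\|^{-1}$. Then $P\succeq\alpha_*\Sigma$, $N\succeq\bar\beta\Omega$ and $m_*=\alpha_*\bar\beta$. Set

$$j=\|J\|_F^2,\qquad\sigma=\alpha_*\|S\|_F^2/\bar\beta,\qquad\tilde\sigma=\bar\beta\|\tilde S\|_F^2/\alpha_*.$$

Take traces in Lemma 2 with $(p,q)=(\alpha_*,\bar\beta)$, and use (9). This gives $j+\sigma\le\beta_*/\bar\beta<1$ and $j+\tilde\sigma\le1$. Therefore

$$1\ge D=(1-j)^2-\sigma\tilde\sigma\ge(1-j-\sigma)^2>0. \tag{22}$$

*Construction of the pairs.* Let $\varepsilon_1=\frac\varepsilon2(1-j+\tilde\sigma)$ and $\varepsilon_2=\frac\varepsilon2(1-j+\sigma)$. Both lie in $(0,\varepsilon]$, and

$$\sigma\varepsilon_1+j\varepsilon_2=\varepsilon_2-\tfrac12\varepsilon D,\qquad j\varepsilon_1+\tilde\sigma\varepsilon_2=\varepsilon_1-\tfrac12\varepsilon D. \tag{23}$$

Define $\alpha_\pm=\alpha_*(1\pm\varepsilon_1)$ and $\beta_\pm=\beta_*\mp\bar\beta\varepsilon_2$. The corresponding matrices satisfy

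$$P_\pm\succeq(1-\varepsilon)P,\qquad(1-\varepsilon)N\preceq N_\pm\preceq(1+\varepsilon)N, \tag{24}$$

so both pairs are admissible.

Let $\mathcal E=\operatorname{Diag}(\alpha_*\varepsilon_1I,\bar\beta\varepsilon_2I)$. Then $\mathcal M_\pm=\mathcal M\pm W\mathcal EW$, and $\|\mathcal E^{1/2}\mathcal R\mathcal E^{1/2}\|\le\varepsilon$ by Lemma 2. The Woodbury identity gives

$$\pm(\mathcal R-\mathcal R_\pm)=\mathcal R\mathcal E^{1/2}\big(I\pm\mathcal E^{1/2}\mathcal R\mathcal E^{1/2}\big)^{-1}\mathcal E^{1/2}\mathcal R.$$

The right side lies between $0$ and $(1-\varepsilon)^{-1}\mathcal R\mathcal E\mathcal R$ in the semidefinite order. Take the trace of each diagonal block and use (23):

$$|\operatorname{tr}S_\pm-\beta_*|\le\bar\beta\,\frac{\varepsilon_2-\varepsilon D/2}{1-\varepsilon}\le\bar\beta\Big(\varepsilon_2-\frac{\varepsilon D}4\Big),$$

$$|\operatorname{tr}\tilde S_\pm-\alpha_*|\le\alpha_*\frac{\varepsilon_1-\varepsilon D/2}{1-\varepsilon}\le\alpha_*\Big(\varepsilon_1-\frac{\varepsilon D}4\Big).$$

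The last inequality in each line uses $\varepsilon_1,\varepsilon_2\le\varepsilon\le D/4$.

Thus $(\alpha_-,\beta_-)$ is a lower pair and $(\alpha_+,\beta_+)$ is an upper pair, with $p=\alpha_*\varepsilon D/4$ and $q=\bar\beta\varepsilon D/4$. The conditions $P_\pm\succeq p\Sigma$ and $N_\pm\succeq q\Omega$ follow from (24). The margin is $\varepsilon D\sqrt{m_*}/4\ge\Delta$.

Comparing the three terms of (7) one at a time gives $Q_{\alpha_-,\beta_-}\succeq(1-\varepsilon)Q_*$ and $Q_{\alpha_+,\beta_+}\preceq(1-\varepsilon)^{-1}Q_*$. Theorem 1 now gives (10). ∎

### Recovery and applications

**4) Proof of Proposition 2.** Write $F=F_\kappa$. Let $\mathcal I$ be the union of the supports of $x^\star$, $w^k$ and $w^{k+1}$. The number $1/\eta$ is the average squared column norm of $F$, so it lies between the extreme values of $\|Fw\|^2$ on $3s$-sparse unit vectors. The eigenvalues of $\eta F_{\mathcal I}^\top F_{\mathcal I}$ therefore lie in $[4/5,5/4]$.

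Taking $x=w=x^\star$ in the quadratic part of (1) gives $\|Fx^\star-g_\kappa\|\le\|e\|$. Let $y$ be the vector thresholded in (11), with its entries outside $\mathcal I$ set to zero. Then $\|w^{k+1}-y\|\le\|x^\star-y\|$, so

$$\|w^{k+1}-x^\star\|\le2\|y-x^\star\|\le\tfrac12\|w^k-x^\star\|+\sqrt{5\eta}\,\|e\|.$$

Iterate this inequality. ∎

**5) Proof of Corollary 2.** Here $\bar\beta=1+\beta_*$. Put $\mu=\kappa\bar\beta$, $\theta=\mu+m_*$ and $\nu=\operatorname{tr}\Pi\le\operatorname{rank}B\le m$. Then

$$T=\bar\beta(B^\top B+\theta I)^{-1}=\bar\beta(I-\Pi)/\theta,$$

which gives the formula for $Q_*$. Equations (9) become

$$m_*=m-\nu,\qquad\frac\kappa\mu+\frac{d-\nu}\theta=1.$$

Since $\mu\le\theta$, the second equation gives $\mu\le\kappa+d-\nu\le\theta$. Hence $\kappa+d-m\le\mu\le\kappa+d$.

Next, $J=(B^\top B+\theta I)^{-1}B^\top$. In the notation of (22),

$$j=\frac{\operatorname{tr}[\Pi(I-\Pi)]}\theta\le\frac\nu\theta,\qquad\sigma=\frac{m_*\operatorname{tr}[(I-\Pi)^2]}{\theta^2}\le\frac{m_*(d-\nu)}{\theta^2}\le\frac{m_*}\theta.$$

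So $j+\sigma\le m/\theta\le m/(d-m)\le1/2$, and $D\ge1/4$. Theorem 2 gives (10).

The matrix $\Pi$ is dominated by the projector onto the row space of $B$. Every $s\times s$ principal submatrix of $\Pi$ thus has trace, and hence norm, at most $\chi sr/d$. With $m_*\ge m-r$ and $\mu\le\kappa+d$, this proves (12).

For (13), apply (12) at sparsity $3s$ with $\varepsilon=1/20$. This gives $\operatorname{cond}_{3s}(F_\kappa)^2\le(20/19)^2(9/8)<5/4$. Also $\theta\le7d/3$, so (10) gives

$$\eta\le\frac{\theta}{(1-\varepsilon)\kappa m_*}\le\frac{5}{2(m-r)}.$$

Proposition 2 completes the proof. ∎

**6) Proof of Corollary 3.** Put $m_\pm=(\sqrt m\pm\Delta_s)^2$. The hypothesis gives $m\ge220^2$ and $m_-\ge0.81m$, so $m_--1>2m/3$. Since $\dim\ker C=1$, Corollary 1 applies, with $Q_\alpha=\kappa\alpha(\alpha I+\kappa CC^\top)^{-1}$.

Write $\alpha=4\kappa\sinh^2(\phi/2)$ and $y=\tanh(\phi/2)$, with $\phi>0$. The matrix $CC^\top$ is the periodic discrete Laplacian, and substitution verifies that

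$$(Q_\alpha)_{ij}=\kappa y\sum_{l\in\mathbb Z}e^{-\phi|i-j+ld|}. \tag{25}$$

Since $C^\top C=CC^\top$, we obtain

$$f(\alpha)=\alpha+\frac{\operatorname{tr}Q_\alpha}\kappa=\psi(y)+\frac{2dy}{e^{d\phi}-1},\qquad\psi(y):=dy+\frac{4\kappa y^2}{1-y^2}.$$

The term $2dy/(e^{d\phi}-1)$ lies in $[0,1]$, because $2y\le\phi$. Thus $m_\pm-1\le\psi(y_\pm)\le m_\pm$. As $\psi(y)/y$ is increasing and $y_+\ge y_-$,

$$y_+/y_-\le m_+/(m_--1). \tag{26}$$

The assumptions $m\le d$ and $\kappa\le d^2/(8m)$ give $\psi(m/(2d))\le2m/3<\psi(y_-)$. Hence $\phi_\pm\ge2y_\pm>m/d$.

For $w\in\mathcal K$, the periodic extension of its support to $\mathbb Z$ is $\ell$-separated. Fix $i$ in the support, and sum the exponentials in (25) over all $j$ in the support and all $l$, except $(j,l)=(i,0)$. The sum is at most $2\sum_{k\ge1}\rho^k=2\rho/(1-\rho)$. Gershgorin's theorem gives

$$\kappa y_\pm\frac{1-3\rho}{1-\rho}\le\frac{w^\top Q_{\alpha_\pm}w}{\|w\|^2}\le\kappa y_\pm\frac{1+\rho}{1-\rho}.$$

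Combine this with Corollary 1 and (26). ∎
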